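# LEUC: Optimal Learnability Estimation under Unknown Covariance from Labeled and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The learnability of a regression problem is the fraction of label variance that the best linear predictor explains. In dimension $d$, it can be estimated from $O(\sqrt d)$ labels if the feature covariance is known. In practice the covariance comes from unlabeled data, and how much of that data is needed has remained undetermined. In this work, we settle the trade-off for Gaussian data with an arbitrary covariance. With $N$ points, of which $n$ are labeled, the minimax error has order $\min\{1,n^{-1/2}+\sqrt D/n\}$, where $D=dN/(N-d)$. For $N\le d$, no estimator beats a constant guess. For $\sqrt D\ll n\ll D$, the minimax error is $(1+o(1))\sqrt{2D}/n$, and a closed formula attains it. If labels are requested adaptively, $D$ is replaced in the rate by $D/\log(eN/n)$. The lower bounds come from a data-independent prior that reproduces Zellner's $g$-prior. We then give applications to classification. In particular, testing halfspaces under an unknown centered Gaussian takes $d+\Theta(1)$ examples.

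## 1 Introduction

Features are often much cheaper than labels. For instance, a hospital may hold thousands of measurements for each of its patients, while the outcome of interest requires a costly test. Before paying for enough tests to train a predictor, it would like to know whether a good predictor exists. For linear prediction in dimension $d$, about $\sqrt d$ labels answer this question, provided that the feature covariance is known [6, 14, 19]. Otherwise, the usual remedy is to whiten the features with a covariance estimated from unlabeled points. Whitening to spectral accuracy $\varepsilon$ takes on the order of $d/\varepsilon^2$ points. This leaves open how many unlabeled points are really needed, and how many labels a smaller pool costs.

In this paper, we answer both questions with an algorithm called LEUC (*Learnability Estimation under Unknown Covariance*) and with matching lower bounds. A pool of $N$ points with unknown covariance behaves like a problem with known covariance in dimension $D$, where

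$$\frac1D=\frac1d-\frac1N .$$

Thus $d$ points carry no information in the worst case, even if all are labeled. With $d+d^{a}$ points, $0<a\le1$, about $d^{1-a/2}$ labels are necessary and sufficient. With $2d$ points, the label cost is asymptotically only $\sqrt2$ times that of an unlimited pool.

Our contributions are the following: (1) We find the minimax rate for all $n$, $N$ and $d$, and the exact constant when $\sqrt D\ll n\ll D$; (2) We find the minimax rate for adaptive label queries, again for all $n$, $N$ and $d$, and attain it in two rounds; (3) We construct a prior that turns regression with unknown covariance into a Gaussian variance-component model; (4) We extend the estimator to discriminant analysis, to arbitrary bounded labels and to non-Gaussian features, and we determine the cost of testing halfspaces under an unknown Gaussian.

Section 2 reviews earlier work. Section 3 gives the estimators and the lower bounds. Section 4 treats classification, Section 5 discusses the rates, and Section 6 concludes. All proofs are in the appendices.

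## 2 Related Works

Work on estimating explained variance falls into three groups. The first assumes a known covariance [6, 13, 14, 19], where the optimal error has order $n^{-1/2}+\sqrt d/n$. The second uses labeled points only. Kong and Valiant [14] obtain sample sizes of the form $d^{1-1/\log(1/\varepsilon)}$ when the condition number is bounded, and $d^{1-\sqrt\varepsilon}$ under norm bounds. Verzelen and Gassiat [19] rule out consistency when $d$ is polynomially larger than $n$. The third group uses unlabeled points, together with an accurate plug-in covariance [14], eigenvalue conditions [8], or sparsity [3].

Labeled and unlabeled points together form a monotone incomplete sample. Anderson [1] factored such Gaussian likelihoods into successive regressions (see [17] for several classes), and our lower bounds use this parametrization. Eaton and Kariya [7] derived a locally best invariant test of independence for such samples. Our passive statistic is closely related to theirs, and we claim no novelty for its form. The strategy of passing to the triangular group and then seeking a prior that restores full invariance goes back to Giri, Kiefer and Stein [10, 11] and Šalaevskii [18]. Theorem 3.3 carries it out with an explicit prior.

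For testing halfspaces, $\tilde O(\sqrt d)$ examples suffice under the standard Gaussian [2] and under an unknown rotation-invariant distribution [12]. Distribution-free testing needs $\Omega(d/\varepsilon)$ examples [4]. To our knowledge, no earlier work gives matching bounds in terms of both the number of labels and the pool size for an unknown Gaussian covariance, either for this problem or for learnability.

## 3 Methodology

This section treats a fixed labeled set first, then adaptive queries, and then the lower bounds. We write $|\cdot|$ for the Euclidean norm, $\|\xi\|_q=(E|\xi|^q)^{1/q}$, and $\mathrm{clip}$ for projection onto $[0,1]$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

### 3.1 Estimation with Passive Labels

#### 3.1.1 Data Partition

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent, with

$$x_i\sim N_d(0,\Sigma),\qquad y_i\mid x_i\sim N(x_i^\top\beta,\sigma^2).\tag{1}$$

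The parameters $\Sigma\succ0$, $\beta$ and $\sigma\ge0$ are unknown and arbitrary, subject to $\mathrm{Var}(y_i)>0$. The target is

$$\theta=\frac{\beta^\top\Sigma\beta}{\beta^\top\Sigma\beta+\sigma^2}.$$

A *passive* procedure observes

$$\begin{pmatrix}x_1&\cdots&x_n&x_{n+1}&\cdots&x_N\\ y_1&\cdots&y_n&*&\cdots&*\end{pmatrix},$$

where $*$ marks a hidden label. Let $X$ be the $N\times d$ feature matrix, $H$ the orthogonal projector onto its column space, and $M=I-H$. We set

$$r=N-d,\qquad D=\frac{dN}{N-d},\qquad L=\log\frac{eN}{n},$$

with $D=\infty$ if $N\le d$.

#### 3.1.2 The Estimator

Let $\tilde y=(y_1,\dots,y_n,0,\dots,0)^\top\in\mathbb R^N$.

**Theorem 3.1.** *If $N>d$, the estimator*

$$\hat\theta=\mathrm{clip}\left[\frac Nn\left(1-\frac{N-1}{N-d}\cdot\frac{\tilde y^\top M\tilde y}{\tilde y^\top\tilde y}\right)\right]\tag{2}$$

*satisfies $\|\hat\theta-\theta\|_2\le\sqrt{2D}/n+C/\sqrt n$ for all parameters.*

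Appendix A contains the proof. Formula (2) is a rescaled adjusted $R^2$, so one least-squares fit computes it.

**Algorithm 3.1** (LEUC with passive labels)

1. Input: $X$ and $y_1,\dots,y_n$.
2. Initiate: set every hidden label to zero.
3. Compute: the residual sum of squares $\tilde y^\top M\tilde y$ from regressing $\tilde y$ on $X$.
4. Output: $\hat\theta$ from (2).

### 3.2 Estimation with Active Labels

An *active* procedure sees $X$ and then requests $n$ labels one at a time. Each request may depend on $X$, on earlier answers and on private randomness.

Our procedure uses two rounds of $k=\lfloor n/2\rfloor$ labels. Let $S=\{1,\dots,k\}$ and $U=\{k+1,\dots,N\}$. Let $u\in\mathbb R^N$ equal $y_S/|y_S|$ on $S$ and zero on $U$, and put $v=(Hu)_U$. Let $S'\subseteq U$ index the $k$ largest values of $|v_j|$, and define

$$\hat a=|v|^2\,\frac{\langle v_{S'},y_{S'}\rangle}{|v_{S'}|^2},\qquad \hat\theta_{\rm act}=\mathrm{clip}\left[\frac{N(N-1)\,\hat a}{r(N-k)\,|y_S|}\right].\tag{3}$$

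For $n<40$, we set $\hat\theta_{\rm act}=1/2$.

**Theorem 3.2.** *If $N>d$, then for all parameters*

$$\|\hat\theta_{\rm act}-\theta\|_2\le C\left(\frac1{\sqrt n}+\frac1n\sqrt{\frac DL}\right).$$

We prove this in Appendix B. The corresponding algorithm is as follows.

**Algorithm 3.2** (LEUC with active labels)

1. Input: $X$ and a label budget $n$.
2. Initiate: request the labels in $S$.
3. Compute: the fitted values $v$, and request the labels in $S'$.
4. Output: $\hat\theta_{\rm act}$ from (3).

### 3.3 Optimality of the Estimators

Under Zellner's $g$-prior [20], $X\beta$ given $X$ is $N(0,\kappa^2H)$. That prior depends on the observed $X$, so it cannot be used directly in a minimax argument for model (1). The next result shows that a data-independent prior generates the same data up to an arbitrarily small error.

**Theorem 3.3.** *Let $N\ge d$ and $\eta>0$. There are a law $\nu$ for $X$, under which $H$ is a uniformly random projector of rank $d$, and priors $\pi_\kappa$ on $(\Sigma,\beta)$, $\kappa\ge0$, with the following properties.*

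*(a) Under $\pi_\kappa$, $\beta^\top\Sigma\beta\sim\kappa^2\,\mathrm{Beta}(d/2,r/2)$. For $r=0$ this means $\beta^\top\Sigma\beta=\kappa^2$.*

*(b) Under $\pi_\kappa$, the law of $(X,X\beta)$ is within $\eta$ in total variation of the law of $(X,\kappa Hg)$, where $X\sim\nu$ and $g\sim N(0,I_N)$ are independent.*

The construction is in Appendix C. Now let $\mathcal R_{\rm pas}$ and $\mathcal R_{\rm act}$ denote $\inf\sup_{\Sigma,\beta,\sigma}\|\hat\theta-\theta\|_2$, with the infimum over passive and over active procedures, respectively. Our main result is the following.

**Theorem 3.4.** *Let $d\ge1$ and $1\le n\le N$.*

*(a) If $N\le d$, then $\mathcal R_{\rm pas}=\mathcal R_{\rm act}=1/2$.*

*(b) If $N>d$, then*

$$\mathcal R_{\rm pas}\asymp\min\left\{1,\ \frac1{\sqrt n}+\frac{\sqrt D}{n}\right\},\qquad \mathcal R_{\rm act}\asymp\min\left\{1,\ \frac1{\sqrt n}+\frac1n\sqrt{\frac D{L}}\right\}.$$

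*(c) Along any sequence with $\sqrt D/n\to0$ and $n/D\to0$,*

$$\mathcal R_{\rm pas}=(1+o(1))\frac{\sqrt{2D}}n .$$

*(d) If $\log N\le\sqrt d$, the passive rate in (b) also holds for procedures that choose the labeled set from $X$ alone.*

The proof is given in Appendix D.

## 4 Applications in Linear Classification with Few Labels

We first consider linear discriminant analysis. Let $y$ be uniform on $\{\pm1\}$ and $x\mid y\sim N_d(y\mu,\Sigma)$. Put $\delta^2=\mu^\top\Sigma^{-1}\mu$ and $\theta=\delta^2/(1+\delta^2)$. The Bayes error is $P(N(0,1)>\delta)$, a continuous function of $\theta$.

**Theorem 4.1 (Discriminant Analysis).** *The bound of Theorem 3.1 holds in this model, for all $\mu$ and $\Sigma\succ0$.*

Next, let the pairs $(x_i,y_i)$ be i.i.d. with $|y_i|\le1$, and let $\ell=\inf_\beta E(y-x^\top\beta)^2$. For $n\ge2$ and $N>d$, define

$$\hat Q=\frac Nn\sum_{i\le n}M_{ii}y_i^2+\frac{N(N-1)}{n(n-1)}\sum_{i\ne j\le n}M_{ij}y_iy_j,\qquad \hat\ell=\mathrm{clip}\big(\hat Q/\mathrm{tr}\,M\big).$$

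Either the linear model or the Gaussian assumption can now be dropped.

**Theorem 4.2 (Arbitrary Labels or Arbitrary Features).**

*(a) If $x\sim N_d(0,\Sigma)$, then for every conditional law of $y$,*
$$E(\hat\ell-\ell)^2\le C\left(1/n+D/n^2+1/d\right).$$

*(b) If $E[y\mid x]$ is linear and $\mathrm{Var}(y\mid x)$ is constant, then for every law of $x$,*
$$E(\hat\ell-\ell)^2\le C\left(1/n+D/n^2\right).$$

Finally, let $x\sim N_d(0,\Sigma)$ with $\Sigma$ unknown, and $y=f(x)\in\{\pm1\}$. An $\varepsilon$-tester must accept if $f$ is a halfspace. It must reject if $f$ differs from every halfspace on more than an $\varepsilon$ fraction of the distribution. In both cases it may err with probability at most $1/3$.

**Theorem 4.3 (Testing Halfspaces under an Unknown Gaussian).** *For each $\varepsilon\in(0,1/8]$ there is $C_\varepsilon$ such that the following holds for $d\ge C_\varepsilon$. A passive $\varepsilon$-tester exists if $n\ge C_\varepsilon\sqrt D$, and none exists if $n\le\sqrt D/10$. In particular, when all examples are labeled, the sample complexity lies between $d+1$ and $d+\lceil C_\varepsilon^2\rceil$.*

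These three theorems are proved in Appendices A, E and F, respectively.

## 5 Results and Discussion

Table 1 lists the label costs that follow from Theorem 3.4.

| Pool size $N$ | Passive labels | Active labels |
|---|---|---|
| $N\le d$ | impossible | impossible |
| $d+d^{a}$, $0<a<1$ | $d^{1-a/2}$ | $d^{1-a/2}/\sqrt{\log d}$ |
| $2d\le N\le d^{O(1)}$ | $\sqrt d$ | $\sqrt{d/\log d}$ |
| $\exp(d^{a})$, $0<a<1$ | $\sqrt d$ | $d^{(1-a)/2}$ |

*Table 1: Order of the number of labels necessary and sufficient for a small constant error.*

For a small error $\varepsilon$, the smallest usable pool has $d+\Theta(1/\varepsilon^2)$ points, compared with order $d/\varepsilon^2$ for spectral whitening. Part (d) shows that, for polynomial pools, the gain in the last column requires adapting to the labels.

The priors of Theorem 3.3 use very ill-conditioned covariances. Our lower bounds therefore do not conflict with the estimators of [14], which rely on bounds on the parameters.

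## 6 Conclusion

We have determined how labels and unlabeled points trade off when learnability is estimated under an arbitrary unknown Gaussian covariance. The effective dimension $dN/(N-d)$ governs the passive rate, its sharp constant, the active rate and halfspace testing. We have not found the sharp constant for active procedures, or for passive ones when $n$ is comparable to $D$.

## A Proof of Theorems 3.1 and 4.1

The estimators (2) and (3) are unchanged by invertible linear maps of $x$ and by rescaling $y$. In both models we may therefore assume that $x_i=(z_i,x_i^\perp)$, where $x_i^\perp\sim N(0,I_{d-1})$ is independent of $(z_i,y_i)$ and

$$Ez_i^2=Ey_i^2=1,\qquad Ez_i^4,\ Ey_i^4\le3,\qquad Ez_iy_i=\sqrt\theta .$$

Write $z,y\in\mathbb R^N$ for the full vectors, including the hidden labels.

**Lemma 1.** *Let $u$ be a unit vector determined by $(z,y)$, and let $u_0$ be its projection onto $z^\perp$. Given $(z,y)$,*

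$$Mu=Bu_0+\sqrt{B(1-B)}\,|u_0|\,w,$$

*where $B\sim\mathrm{Beta}(r/2,(d-1)/2)$ and $w$ is an independent uniform unit vector orthogonal to $z$ and $u_0$. If $d=1$, then $B=1$. With $\bar B=EB=r/(N-1)$,*

$$\frac{\mathrm{Var}\,B}{\bar B^2}=\frac{2(d-1)}{r(N+1)}\le\frac{2D}{N^2}\le2,\qquad \frac{E\,B(1-B)}{\bar B^2}\le\frac DN .$$

*Proof.* Given $(z,y)$, $M$ is a uniformly random projector of rank $r$ inside $z^\perp$. Hence $Mu=Mu_0$, and $B=|Mu_0|^2/|u_0|^2=\langle u_0,Mu_0\rangle/|u_0|^2$ has the stated law. Invariance under rotations fixing $z$ and $u_0$ gives the law of $w$. The variance is the usual Beta formula, and $EB(1-B)/\bar B^2\le(1-\bar B)/\bar B=(d-1)/r$. ∎

**Lemma 2.** *Let $a_1,a_2$ be averages of $z_iy_i$, $a_3$ an average of $y_i^2$, and $a_4$ an average of $z_i^2$, each over a fixed set of at least $k$ indices. Then $\|\mathrm{clip}(a_1a_2/(a_3a_4))-\theta\|_2\le C/\sqrt k$.*

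*Proof.* Let $\zeta=|a_1-\sqrt\theta|+|a_2-\sqrt\theta|+|a_3-1|+|a_4-1|$. If $\zeta\le1/2$, the error is at most $C\zeta$ by smoothness. Otherwise it is at most $1\le2\zeta$. Finally, $\|\zeta\|_2\le C/\sqrt k$. ∎

Now take $u=\tilde y/|\tilde y|$ and put

$$\tilde\theta=\frac Nn(1-|u_0|^2)=\frac{\big(n^{-1}\sum_{i\le n}z_iy_i\big)^2}{\big(n^{-1}|\tilde y|^2\big)\big(N^{-1}|z|^2\big)}.$$

Since $u^\top Mu=B|u_0|^2$, the quantity inside the brackets in (2) equals

$$\tilde\theta+\frac Nn|u_0|^2\left(1-B/\bar B\right).$$

By Lemma 1, the second term has $L^2$ norm at most $\sqrt{2D}/n$. Clipping is 1-Lipschitz, so Lemma 2 completes the proof. ∎

## B Proof of Theorem 3.2

We may assume $n\ge40$, and we keep the normalization of Appendix A. Let $N'=N-k\ge N/2$. Note that $L\le N/n$. The variables

$$|z_S|^2/k,\qquad |y_S|^2/k,\qquad |z|^2/N,\qquad |y_U|^2/N\tag{4}$$

and their reciprocals have bounded fourth moments. By Hölder's inequality, any product of at most four of them has bounded mean.

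Put $a=\langle v,y_U\rangle$ and $K=N/(\bar BN'|y_S|)$, so that $\hat\theta_{\rm act}=\mathrm{clip}(K\hat a)$.

**(a) To compare $Ka$ with $\theta$.** Since $u_U=0$, Lemma 1 gives

$$v=-(Mu)_U=B\frac{\langle z,u\rangle}{|z|^2}z_U-\sqrt{B(1-B)}\,|u_0|\,w_U.\tag{5}$$

Therefore

$$Ka=\frac B{\bar B}\tilde\theta-K\sqrt{B(1-B)}\,|u_0|\langle w_U,y_U\rangle,\qquad \tilde\theta=\frac{\big(\langle z_S,y_S\rangle/k\big)\big(\langle z_U,y_U\rangle/N'\big)}{\big(|y_S|^2/k\big)\big(|z|^2/N\big)}.$$

By Cauchy–Schwarz, $\tilde\theta^2\le4|z_S|^2|y_U|^2/(|y_S|^2|z|^2)$, which has bounded mean. Also, $E[\langle w_U,y_U\rangle^2\mid z,y]\le|y_U|^2/(N-2)$. Lemma 1 and (4) now yield

$$E(Ka-\tilde\theta)^2\le C\left(\frac D{N^2}+\frac D{Nn}\right)\le\frac{CD}{n^2L}.\tag{6}$$

**(b) To bound the weight of the selected entries.** Let $g\sim N(0,I_{N'})$, and let $\tau$ be the sum of the $k$ largest $g_j^2$. We claim that

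$$E\big[|g|^2/\tau\big]\le \frac{CN}{nL}.\tag{7}$$

The ratio is independent of $|g|$, so its mean is $(N'-2)E[1/\tau]$. Choose $k'=\lfloor k/3\rfloor$ disjoint groups of $h=\lfloor N'/k'\rfloor$ coordinates. Then $h\ge\max\{3,2N/n\}$, and $\tau$ is at least the sum of the group maxima. By convexity, $E[1/\tau]\le E[1/\max_{j\le h}g_j^2]/k'$. With $\Psi(x)=P(g_1^2\le x)$,

$$E\frac1{\max_{j\le h}g_j^2}=\int_0^\infty\frac{\Psi(x)^h}{x^2}dx\le\frac1{\log h}+\Psi(\log h)^{h-3}\int_0^\infty\frac{\Psi(x)^3}{x^2}dx\le\frac C{\log h}.$$

Here we used $\Psi(x)\le\min\{1,\sqrt x\}$ and $1-\Psi(\log h)\ge c/\sqrt{h\log h}$. Since $\log h\ge cL$, (7) follows.

**(c) To compare $\hat a$ with $a$.** Apply an orthogonal matrix $O$ to the rows of $(X,y)$ indexed by $U$. This preserves the joint law, fixes $y_S$, and maps $(v,y_U)$ to $(Ov,Oy_U)$. Write $y_U=av/|v|^2+\lambda\omega$, where $\omega\perp v$ is a unit vector and $0\le\lambda\le|y_U|$. Given $\mathcal G=(y_S,|v|,|y_U|,a)$, the pair $(v/|v|,\omega)$ is then a uniformly random orthonormal pair.

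We have $\hat a-a=\lambda|v|^2\langle v_{S'},\omega_{S'}\rangle/|v_{S'}|^2$. Averaging over $\omega$ and then using (7),

$$E[(\hat a-a)^2\mid\mathcal G]\le\frac{|y_U|^2|v|^2}{N'-1}\cdot\frac{CN}{nL}.$$

By (5) and Lemma 1, $E[|v|^2\mid z,y]\le\bar B^2\left(6|z_S|^2/|z|^2+2D/N\right)$. Hence, by (4),

$$E\,K^2(\hat a-a)^2\le\frac{CN}{nL}\left(\frac1N+\frac D{Nn}\right)\le C\left(\frac1n+\frac D{n^2L}\right).$$

Combining this with (6), and applying Lemma 2 to $\tilde\theta$, proves the theorem. ∎

## C Proof of Theorem 3.3

Write $\Sigma=\Lambda^\top\Lambda$, with $\Lambda$ upper triangular with positive diagonal, and $\beta=\Lambda^{-1}b$. Then $\beta^\top\Sigma\beta=|b|^2$ and $X=Z\Lambda$, where $Z$ has i.i.d. standard normal entries.

By Bartlett's decomposition [16], $Z=OT$ with $O$ and $T$ independent. Here $O$ is a uniformly random $N\times d$ matrix with orthonormal columns. The matrix $T$ is upper triangular with independent entries $T_{ii}\sim\chi_{N-i+1}$ and $T_{ij}\sim N(0,1)$ for $i<j$. Thus

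$$(X,X\beta)=(O\,T\Lambda,\ O\,Tb).\tag{8}$$

We draw $\Lambda$ and $b$ independently of each other and of $Z$.

**(a) To choose $\Lambda$ so that $T\Lambda$ hides $T$.** Let $\Lambda_{[j]}$ be the leading $j\times j$ block. We parametrize $\Lambda$ by

$$\tau_j=\Lambda_{jj},\qquad \gamma_j=\Lambda_{[j-1]}^{-1}\Lambda_{<j,j}.$$

These are the residual scale and the coefficients in the regression of feature $j$ on its predecessors. By block multiplication, replacing $\Lambda$ with $T\Lambda$ acts as

$$\log\tau_j\mapsto\log\tau_j+\log T_{jj},\qquad \gamma_j\mapsto\gamma_j+\tau_j\Lambda_{[j-1]}^{-1}T_{[j-1]}^{-1}T_{<j,j}.$$

Order the parameters in $d$ blocks: $(\log\tau_j)_{j\le d},\gamma_2,\dots,\gamma_d$. Each block is translated by a continuous function of $T$ and the preceding blocks.

Fix a compact set $\mathcal K$ of upper triangular matrices with positive diagonal such that $P(T\notin\mathcal K)\le\eta/2$. Let the blocks be independent and uniform on cubes, chosen in order. For $T\in\mathcal K$ and preceding blocks in their cubes, the translation of the next block is bounded. We take its cube so large that every such translation changes its law by at most $\eta/(2d)$ in total variation.

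Summing over the blocks, $T\Lambda$ and $\Lambda$ are within $\eta/2$ for each fixed $T\in\mathcal K$. Hence $(T,T\Lambda)$ and $(T,\Lambda)$ are within $\eta$.

**(b) To choose $b$ so that $Tb$ is exactly Gaussian.** Let $\xi_1,\dots,\xi_d$ be independent, where $\xi_i$ is the first coordinate of a uniform unit vector in $\mathbb R^{N-i+1}$. For $i=d,d-1,\dots,1$, set

$$b_i=\xi_i\Big(\kappa^2-\sum_{j>i}b_j^2\Big)^{1/2}.$$

The product $T_{ii}\xi_i$ is standard normal and independent of $(T_{ij})_{j>i}$. Condition on $\xi_j$ and on row $j$ of $T$ for all $j>i$. This fixes $b_j$ and $(Tb)_j$ for $j>i$. Then

$$(Tb)_i=T_{ii}\xi_i\Big(\kappa^2-\sum_{j>i}b_j^2\Big)^{1/2}+\sum_{j>i}T_{ij}b_j\sim N(0,\kappa^2).$$

Therefore $Tb\sim N(0,\kappa^2I_d)$.

**(c) To conclude.** Replacing $T\Lambda$ by $\Lambda$ in (8) costs at most $\eta$ and gives $(O\Lambda,O\,Tb)$. Here $Tb$ is independent of $(O,\Lambda)$, and $H=OO^\top$. This proves claim (b), with $\nu$ the law of $O\Lambda$.

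For claim (a), note that $\kappa^2-|b|^2=\kappa^2\prod_i(1-\xi_i^2)$. If $r=0$, then $\xi_d^2=1$ and the product vanishes. Otherwise $1-\xi_i^2\sim\mathrm{Beta}((N-i)/2,1/2)$. The product of independent $\mathrm{Beta}(p,q)$ and $\mathrm{Beta}(p+q,q')$ variables is $\mathrm{Beta}(p,q+q')$. Thus $\prod_i(1-\xi_i^2)\sim\mathrm{Beta}(r/2,d/2)$. ∎

## D Proof of Theorem 3.4

The upper bounds follow from Theorems 3.1 and 3.2 and from the constant estimate $1/2$. For the lower bounds, we may assume that estimates lie in $[0,1]$. We use the two-point inequality

$$E_P(\hat\theta-a)^2+E_{P'}(\hat\theta-a')^2\ge\tfrac12(a-a')^2\big(1-\mathrm{TV}(P,P')\big).\tag{9}$$

By Pinsker's inequality, if $\mathrm{KL}(P\|P')\le1/2$, then one of the two root mean squared errors is at least $|a-a'|/3$.

**(i) Reduction.** Let $N\ge d$ and $t\in[0,1]$. Apply Theorem 3.3 with $\kappa^2=tN/d$, and take $\sigma^2=1-t$. The law of $(X,y)$ is then within $\eta$ of

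$$P_t:\qquad X\sim\nu,\qquad y\mid X\sim N(0,I+tA),\qquad A=\tfrac NdH-I .$$

Note that $I+tA\succeq(1-t)I$. Under the prior, $\beta^\top\Sigma\beta=t\zeta$, where $E\zeta=1$ and $\mathrm{Var}\,\zeta=2r/(d(N+2))\le2/D$. Also $\theta=t\zeta/(t\zeta+1-t)$, so $|\theta-t|\le t|\zeta-1|$. A procedure with worst-case error $\mathcal R$ therefore satisfies

$$E_{P_t}(\hat\theta-t)^2\le\big(\mathcal R+t\sqrt{2/D}\big)^2+\eta .\tag{10}$$

The bounds below depend on $\nu$ only through the law of $H$, so we may let $\eta\to0$.

**(ii) The case $N\le d$.** If $N=d$, then $A=0$ and $P_0=P_1$. Now (9) and (10) give $\mathcal R\ge1/2$. A procedure for $N<d$ points can be run on $d$ points by ignoring some of them. This proves (a).

**(iii) The term $n^{-1/2}$.** Fix $\Sigma=I$ and a unit vector $\beta$, and let $\sigma^2$ be $1+n^{-1/2}$ or $1$. For any active procedure, the KL divergence between the transcripts is at most $1/4$. The two values of $\theta$ differ by at least $n^{-1/2}/6$. Hence $\mathcal R_{\rm pas}\ge\mathcal R_{\rm act}\ge c/\sqrt n$.

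**(iv) Passive labels.** Let $N>d$ and $S=\{1,\dots,n\}$. For $t\le h\le1/2$, the Fisher information of $y_S$ about $t$, given $X$, is

$$\tfrac12\,\mathrm{tr}\big[((I+tA_{SS})^{-1}A_{SS})^2\big]\le\frac{\|A_{SS}\|_F^2}{2(1-h)^2}.$$

We have $H_{11}\sim\mathrm{Beta}(d/2,r/2)$ and $\sum_{j\ne1}H_{1j}^2=H_{11}(1-H_{11})$. It follows that

$$EA_{11}^2=\frac{2r}{d(N+2)}\le\frac2D,\qquad EA_{12}^2=\frac{rN}{d(N+2)(N-1)}\le\frac1D,$$

and so

$$E\|A_{SS}\|_F^2\le n(n+1)/D.\tag{11}$$

The van Trees inequality [9] says that the Bayes squared error is at least the reciprocal of the sum of the mean Fisher information and the prior's information. Give $t$ the density $(2/h)\sin^2(\pi t/h)$ on $[0,h]$, whose information is $4\pi^2/h^2$. With (10), we obtain

$$\mathcal R_{\rm pas}\ge\left(\frac{n(n+1)}{2D(1-h)^2}+\frac{4\pi^2}{h^2}\right)^{-1/2}-h\sqrt{\frac2D}.$$

The choice $h=(\sqrt D/n)^{1/2}$ proves (c). The choice $h=1/2$ gives $\mathcal R_{\rm pas}\ge c\min\{1,\sqrt D/n\}$ whenever $n\le c_0D$, for a small constant $c_0$. If $n>c_0D$, then $\sqrt D/n\le(c_0n)^{-1/2}$ and step (iii) suffices.

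**(v) Active labels.** For a symmetric $N\times N$ matrix $\Gamma$, define

$$F(\Gamma)=\max_{|S|=n}\|\Gamma_{SS}\|_F^2,\qquad R_j(\Gamma)=\max_{|S|\le n,\ j\notin S}\ \sum_{i\in S}\Gamma_{ij}^2 .$$

We use two lemmas, which are proved in D.1 and D.2.

**Lemma 3.** *Suppose $I+\Gamma\succeq I/2$. Let an algorithm adaptively read $n$ coordinates of $y$. Let $P$ and $P'$ be the laws of its transcript for $y\sim N(0,I+\Gamma)$ and $y\sim N(0,I)$. Then*

$$\mathrm{KL}(P\|P')\le C\Big(\min\{n,L\}\,F(\Gamma)+\frac nN\sum_jR_j(\Gamma)\Big).$$

**Lemma 4.** *With $m=\min\{d,r\}$,*

$$EF(A)\le C\,\frac{m(n^2+nL)+n^2L^2}{d^2},\qquad ER_j(A)\le C\,\frac{mnL}{d^2}.$$

If $nL>D$ or $D<72$, step (iii) already gives the claimed rate, so assume otherwise. Apply Lemma 3 given $X$, with $\Gamma=tA$ and $t\le1/2$. Since $m/d^2\le2/D$, the divergence between the transcripts under $P_t$ and $P_0$ is at most

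$$Ct^2\left(\frac{n^2L}D+\frac{\min\{n,L\}\,n^2L^2}{d^2}\right).$$

If $N\ge2d$, then $nL\le D\le2d$, and the second fraction is at most $4n^2L/D$. If $N<2d$, it is at most $4(n/N)^2L^3\le C$. The divergence is therefore at most $1/2$ for $t=c\min\{1,\sqrt{D/L}/n\}$. By (9) and (10),

$$\mathcal R_{\rm act}\ge t/3-t\sqrt{2/D}\ge t/6 .$$

This completes (b).

**(vi) Labels chosen from $X$ alone.** Let $\varphi(x)=x-\log(1+x)$, so that $\varphi(x)\le x^2$ for $x\ge-1/2$. Given $X$, the divergence is $\frac12\mathrm{tr}\,\varphi(tA_{SS})\le t^2F(A)/2$. Now $L\le2\sqrt d$, so $mnL/d^2\le n^2/D+2$. Moreover, $n^2L^2/d^2$ is at most $8n^2/D$ if $N\ge2d$, and at most $4$ otherwise. Lemma 4 gives $EF(A)\le C(1+n^2/D)$. We conclude as in step (v), with $t=c\min\{1,\sqrt D/n\}$. ∎

### D.1 Proof of Lemma 3

By conditioning on its randomness, we may assume that the algorithm is deterministic. We work under $P$. Each query is a function of the earlier answers, so the usual Gaussian conditioning formulas apply. After the set $S$ has been read, an unread coordinate $j$ has conditional law $N(\mu_j,1+\Gamma_{jj}-V_j)$, where

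$$\mu_j=\Gamma_{jS}(I+\Gamma_{SS})^{-1}y_S,\qquad V_j=\Gamma_{jS}(I+\Gamma_{SS})^{-1}\Gamma_{Sj}\le2\sum_{i\in S}\Gamma_{ij}^2 .$$

Stop updating $\mu_j$ and $V_j$ just before $j$ is read. From now on, these symbols denote the final values, and $S$ denotes the final set.

The standardized prediction errors $\xi_1,\dots,\xi_n$ of the successive answers are i.i.d. $N(0,1)$. The one-step regression update gives

$$\mu_j=\sum_k\alpha_{jk}\xi_k,\qquad V_j=\sum_k\alpha_{jk}^2,$$

where $\alpha_{jk}$ is determined before the $k$-th answer. Moreover, $V_j\le2R_j$ for every $j$, and $\sum_{j\in S}V_j\le F$.

By the chain rule,

$$2\,\mathrm{KL}(P\|P')=E\sum_{j\in S}\big[\mu_j^2+\varphi(\Gamma_{jj}-V_j)\big].$$

Conditional variances are at least $1/2$, so $x=\Gamma_{jj}-V_j\ge-1/2$. Hence $|x|\le|\Gamma_{jj}|+\min\{V_j,1/2\}$ and $\varphi(x)\le2\Gamma_{jj}^2+V_j$. The $\varphi$ terms thus sum to at most $3F$.

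For the means, Cauchy–Schwarz gives $\mu_j^2\le V_j\sum_k\xi_k^2$, so $E\sum_{j\in S}\mu_j^2\le nF$.

To obtain the bound with $L$, we use the method of mixtures [5]. Put $p=n/N$ and $\lambda_j=p^2R_j$. Indices with $R_j=0$ have $\mu_j=0$ and can be ignored. For every real $s$, $\exp(s\mu_j-s^2V_j/2)$ has mean one. Averaging over $s\sim N(0,1/\lambda_j)$ shows that

$$Y_j=(1+V_j/\lambda_j)^{-1/2}\exp\left(\frac{\mu_j^2}{2(\lambda_j+V_j)}\right)$$

has mean one. Since $\log Y_j\le\log(1/p)+pY_j$ and $1+V_j/\lambda_j\le3/p^2$,

$$\mu_j^2\le(\lambda_j+V_j)(4L+2pY_j)\le4LV_j+4Lp^2R_j+6pR_jY_j .$$

Sum the first term over $j\in S$ and the other two over all $j$. As $pL\le1$, we get $E\sum_{j\in S}\mu_j^2\le4LF+10p\sum_jR_j$. ∎

### D.2 Proof of Lemma 4

Let $\Pi$ be whichever of $H$ and $M$ has rank $m$. Then $A=\pm(N\Pi-mI)/d$. Realize $\Pi$ as the column projector of a standard Gaussian $N\times m$ matrix $G$. Rotation invariance gives $E[GG^\top\mid\Pi]=N\Pi$. The functions $F$ and $R_j$ are convex, so by Jensen's inequality it suffices to bound them at $GG^\top-mI$ and divide by $d^2$.

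We use a standard consequence of Gaussian concentration. Take at most $e^{nL}$ nonnegative 1-Lipschitz functions $f_S$ of a standard Gaussian vector, each with mean at most $a$. Then

$$E\max_Sf_S^q\le C\big(a^q+(nL)^{q/2}\big),\qquad q=2,4.\tag{12}$$

Recall also that $\binom Nn\le e^{nL}$.

Fix $S$ with $|S|=n$. Let $s_1,\dots,s_n$ be the singular values of the row submatrix $G_S$, padded with zeros if necessary. Put

$$Y_S=\|G_SG_S^\top-mI\|_F^2=\sum_i(s_i^2-m)^2,\qquad f_{S,q}=\Big(\sum_i|s_i-\sqrt m|^q\Big)^{1/q}.$$

Both $f_{S,2}$ and $f_{S,4}$ are 1-Lipschitz in $G$, and

$$\max\{mf_{S,2}^2,\ f_{S,4}^4\}\le Y_S\le8mf_{S,2}^2+2f_{S,4}^4 .$$

Since $EY_S=mn(n+1)$, the left inequality bounds the means of $f_{S,2}$ and $f_{S,4}$. The right inequality and (12) then give $E\max_SY_S\le C(m(n^2+nL)+n^2L^2)$.

For $R_j$, condition on row $g_j$ of $G$. The variables $\langle g_i,g_j\rangle/|g_j|$, $i\ne j$, are i.i.d. standard normal. By (12), the expected maximal sum of at most $n$ of their squares is at most $CnL$. Multiplying by $E|g_j|^2=m$ finishes the proof. ∎

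## E Proof of Theorem 4.2

Let $Q=y^\top My$, computed from all $N$ labels. If $X$ has deficient rank, replace $d$ below by that rank, which only decreases $D$. We will use

$$\frac1r\le\frac N{nr}=\frac1n+\frac d{nr}\le\frac1n+\frac D{n^2}.\tag{13}$$

**(i) To compare $\hat Q$ with $Q$.** By exchangeability, we may condition on the full data and treat the labeled set as a uniformly random $n$-subset. Then $\hat Q$ has mean $Q$. Let $p_k$ be the probability that $k$ given indices are all labeled. Put $a_{ij}=M_{ij}y_iy_j$ and $a_i=\sum_{j\ne i}a_{ij}$.

Grouping pairs by their overlap, the variance of the sum of $a_{ij}$ over labeled $i\neq j$ is

$$2(p_2-2p_3+p_4)\sum_{i\ne j}a_{ij}^2+4(p_3-p_4)\sum_ia_i^2+(p_4-p_2^2)\Big(\sum_ia_i\Big)^2 .$$

This is at most $2p_2\sum_{i\ne j}a_{ij}^2+4p_3\sum_ia_i^2$. Since $M$ is a projector of rank $r$,

$$\sum_{i\ne j}a_{ij}^2\le r-\sum_iM_{ii}^2\le\frac{rd}N,\qquad \sum_ia_i^2\le2Q+2r .$$

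Also $1/p_2\le2N^2/n^2$ and $p_3/p_2^2\le2N/n$. The diagonal part of $\hat Q$ has variance at most $Nr/n$. Altogether,

$$E\big[(\hat Q-Q)^2/r^2\mid\text{data}\big]\le C\left(\frac D{n^2}+\frac N{nr}\Big(1+\frac Qr\Big)\right).\tag{14}$$

**(ii) Proof of (b).** Let $e_i=y_i-E[y_i\mid x_i]$, so that $Q=e^\top Me$. Given $X$, the $e_i$ are independent and centered, with variance $\ell\le1$ and $|e_i|\le2$. Hence $Q$ has conditional mean $r\ell$ and conditional variance at most $4\|M\|_F^2=4r$. Now apply (13) and (14).

**(iii) Proof of (a).** By (13) and (14), it suffices to show that

$$E(Q/r-\ell)^2\le C(1/r+1/d).$$

We may assume that $r$ and $d$ exceed a large constant, since the theorem is trivial otherwise. By linear invariance, take $\Sigma=I$. Multiplying each pair $(x_i,y_i)$ by an independent random sign changes neither $Q$ nor $\ell$. We may thus assume that $(x,y)$ and $(-x,-y)$ have the same law.

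Let $e_i=y_i-x_i^\top E[yx]$. Then $Q=e^\top Me$, $Ee_i^2=\ell$, and each fixed moment of $e_i$ is bounded. Moreover,

$$E[e_i\,\psi(x_i)]=0\quad\text{for every polynomial $\psi$ of degree at most 2}.\tag{15}$$

Let $S=\{1,2,3,4\}$, $\Omega=\sum_{i>4}x_ix_i^\top$ and $\Delta=X_SX_S^\top/d-I_4$. Woodbury's identity gives $M_{SS}=(I+X_S\Omega^{-1}X_S^\top)^{-1}$. Given $X_S$, the matrix $(X_S\Omega^{-1}X_S^\top)^{-1}$ is Wishart with $r$ degrees of freedom and scale $(X_SX_S^\top)^{-1}$ [16, Theorem 3.2.11]. We can therefore write

$$M_{SS}=\frac rNI+\frac{dr}{N^2}K,\qquad K=\Big(\frac rNI+\frac dNJ\Big)^{-1}(I-J),$$

$$J=(I+\Delta)^{1/2}(W/r)^{-1}(I+\Delta)^{1/2},$$

where $W\sim\mathrm{Wishart}_4(r,I)$ is independent of $(x_i,y_i)_{i\le4}$.

The $4\times4$ matrices $W/r$ and $I+\Delta$, and their inverses, have bounded moments up to any fixed order once $r$ and $d$ are large. The inverse in $K$ has norm at most $1+\|J^{-1}\|$. Consequently $\|K_{ij}\|_8\le C(d^{-1/2}+r^{-1/2})$.

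Since $NM_{11}/r-1=(d/N)K_{11}$, the triangle and Cauchy–Schwarz inequalities give

$$\Big\|\frac1r\sum_iM_{ii}e_i^2-\ell\Big\|_2\le C(d^{-1/2}+r^{-1/2}).$$

For the off-diagonal part, exchangeability gives

$$E\Big(\frac1r\sum_{i\ne j}M_{ij}e_ie_j\Big)^2\le\frac{d^2}{N^4}\big(2N^2T_2+4N^3|T_3|+N^4|T_4|\big),\tag{16}$$

where

$$T_2=EK_{12}^2e_1^2e_2^2,\qquad T_3=EK_{12}K_{13}e_1^2e_2e_3,\qquad T_4=EK_{12}K_{34}e_1e_2e_3e_4 .$$

The moment bound on $K$ gives $T_2\le C(1/d+1/r)$.

To bound $T_3$ and $T_4$, let $\Phi(\Delta)$ be the mean over $W$ of $K_{12}K_{13}$ or $K_{12}K_{34}$, respectively. On $\|\Delta\|\le1/2$, the derivatives of $K$ in $\Delta$ up to order six are bounded by a fixed polynomial in $\|W/r\|+\|(W/r)^{-1}\|$. The corresponding derivatives of $\Phi$ are therefore bounded by a constant.

The entries of $\Delta$ are $O(d^{-1/2})$ in every fixed $L^q$ norm, and $P(\|\Delta\|>1/2)\le Ce^{-cd}$. Hence, for $q\le5$, the degree-$q$ Taylor polynomial $\Phi_q$ at zero has bounded coefficients and satisfies

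$$\|\Phi(\Delta)-\Phi_q(\Delta)\|_2\le Cd^{-(q+1)/2}.$$

For $T_4$, take $q=5$. As a polynomial in $x_1,\dots,x_4$, $\Phi_5$ has total degree at most 10. Each monomial thus has degree at most 2 in some $x_i$, and contributes zero by (15). So $|T_4|\le Cd^{-3}$.

For $T_3$, take $q=3$. The total degree is at most 6, so by (15) only terms of degree exactly 3 in both $x_2$ and $x_3$ contribute. They are bounded multiples of

$$\langle x_2,x_3\rangle^3/d^3\qquad\text{and}\qquad|x_2|^2|x_3|^2\langle x_2,x_3\rangle/d^3 .$$

By (15), $\mathcal T=E[e_2\,x_2^{\otimes3}]$ is the third Hermite coefficient tensor of $e_2$. Bessel's inequality gives $\|\mathcal T\|_F^2\le6\ell$. Multiplied by $e_2e_3$, the two numerators have means $\|\mathcal T\|_F^2$ and $\big|E[e_2|x_2|^2x_2]\big|^2\le d\|\mathcal T\|_F^2$. So $|T_3|\le Cd^{-2}$.

The right side of (16) is therefore at most $C(1/r+1/d)$. ∎

## F Proof of Theorem 4.3

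**(a) The tester.** We use the following result of Matulef et al. [15], as stated in [2, Lemma 4.3]. There is an explicit 1-Lipschitz function $\mathcal W$ with two properties, for $x\sim N(0,I)$ and $f:\mathbb R^d\to\{\pm1\}$. First, every halfspace satisfies $|E f(x)x|^2=\mathcal W(Ef)$. Second, if these two quantities differ by at most $4\varepsilon^3$, then $f$ is $\varepsilon$-close to a halfspace.

Invertible linear maps preserve halfspaces, and in whitened coordinates $|Ef(x)x|^2=1-\ell$. Let $\bar y$ be the mean of the $n$ labels. The tester accepts if and only if

$$|1-\hat\ell-\mathcal W(\bar y)|\le2\varepsilon^3 .$$

By Theorem 4.2(a) and Chebyshev's inequality, it errs with probability at most $C\varepsilon^{-6}(1/n+D/n^2+1/d)$. This is below $1/3$ when $C_\varepsilon$ is large.

**(b) The lower bound.** As in Appendix D, we may assume $N\ge d$. For the accepting case, draw $(\Sigma,\beta)\sim\pi_\kappa$ with $\kappa^2=N/d$, and let $f(x)=\mathrm{sign}(x^\top\beta)$. Up to error $\eta$, we have $X\sim\nu$, and the labels are the signs of an $N(0,I+A_{SS})$ vector, where $S=\{1,\dots,n\}$.

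For the rejecting case, draw $\Sigma$ in the same way. Divide $\mathbb R^d$ into $k$ cells of equal probability, and give $f$ an independent random sign on each cell. Halfspaces have a finite $1/8$-net under the Gaussian measure. Applying Hoeffding's inequality to each element of the net shows that $f$ is $1/4$-far from all halfspaces with probability tending to one as $k\to\infty$. In the same limit, the labeled points fall into distinct cells, so their labels are distributed as the signs of an $N(0,I)$ vector independent of $X$.

We have $\mathrm{TV}(N(0,I+A_{SS}),N(0,I))\le2\|A_{SS}\|_F$. This follows from Pinsker's inequality if $\|A_{SS}\|_F\le1/2$, and is trivial otherwise. Let $\eta\to0$ and $k\to\infty$. By (11), the distance between the two experiments is in the limit at most $2\sqrt{n(n+1)/D}$. This is less than $1/3$ when $n\le\sqrt D/10$, so no tester exists.

**(c) Fully labeled samples.** Let $n=N$. Part (b) excludes $N\le d$. If $N-d\ge C_\varepsilon^2$, then $N\ge C_\varepsilon\sqrt D$, and part (a) applies. ∎
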